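# Greedy Coordinate Descent with Stale Gradients: Linear Speedup Beyond the Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Serial greedy coordinate descent minimizes a smooth convex function of $N$ variables in $O(K)$ updates, where $K=LR^2/\varepsilon$ and $R$ is an $\ell_1$ radius. We ask how stale the gradient can be before this rate is lost. In the first part of the paper, we give a method that changes one coordinate at a time, sees only gradients that are $T$ updates old, and needs $O(K+TK^{3/7}\log^{4/7}N)$ updates. It therefore has linear speedup up to $T=(K/\log N)^{4/7}$, with no assumption on the coupling between coordinates. Accelerated batching stops near $\sqrt K$. In the second part, we raise the threshold to $(K/\log N)^{2/3}$ for kernel SVM, with a guarantee that holds instance by instance. Lower bounds show that the exponent $2/3$ is optimal and that deterministic methods have no worst-case speedup.

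## 1 Introduction

Greedy coordinate descent (GCD) is the standard approach to training kernel machines. By always updating the most promising variable, it achieves an iteration count that does not depend on the dimension. The same feature makes it hard to parallelize, because each choice depends on the effect of all earlier updates.

You et al. [1] proposed to run GCD asynchronously, so that every update is computed from a gradient that may miss the last $T$ updates. Here $T$ is roughly the number of workers. They observed large speedups on kernel SVM, and analyzed the method for $T=O(n^{1/4})$, where $n$ is the number of blocks into which the variables are divided. Raising $n$ allows more workers but makes the selection less greedy. This leaves the basic question open: **how large can $T$ be if we insist on the rate of serial, fully greedy descent?**

A natural guess is $T\approx\sqrt K$. Accelerated methods use about $\sqrt K$ successive gradients, which is essentially optimal in the sequential $\ell_1$ setting [2], and each successive gradient costs a delay of $T$. We show that this guess is wrong. A coordinate method also sees the gradients at the intermediate points of its path, and a suitable random path reveals enough to take longer steps.

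| Setting | Number of updates with staleness $T$ |
|---|---|
| Any smooth convex function (Theorem 1) | $O(K+TK^{3/7}\log^{4/7}N)$ |
| Box-constrained quadratics, including kernel SVM (Theorem 2) | $O(K+TK^{1/3}\log^{2/3}N)$ |
| Any method, large $N$ (Theorem 3) | $\Omega(K+TK^{1/3})$ |
| Any deterministic method, large $N$ (Theorem 3) | $\Omega(TK)$ |

Theorem 1 is the main result. For general functions we do not close the gap between the thresholds $K^{4/7}$ and $K^{2/3}$.

Section 2 reviews earlier work. Section 3 presents the general algorithm, Section 4 treats kernel SVM, and Section 5 gives the lower bounds. All proofs are in the Appendix.

## 2 Related Work

**Greedy Coordinate Descent.** Nutini et al. [3] explained the advantage of GCD through the $\ell_1$ norm. Synchronous parallel versions were analyzed under spectral conditions on the data [4]. For the related Frank–Wolfe method, Dubois-Taine et al. [5] obtained $\tilde O(\varepsilon^{-1/2})$ rounds with $O(\varepsilon^{-1/2})$ processors. This is the square-root threshold mentioned above.

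**Asynchronous Coordinate Methods.** For stochastic selection, the tolerated delay is of order $N^{1/4}$ in [6] and $\sqrt N$ in [7]. Both bounds deteriorate when coordinates are strongly coupled, and both measure speedup against random selection.

We do not use Theorem 2 of [1], which cannot hold as stated. For $f(x)=\frac12\|x\|^2$, $x_0=\mathbf 1$, $n=500$ and $T=1$, it gives a rate independent of $N$, yet half of the error remains after $N/2$ updates. After equation (19) of that paper, $1/N$ is replaced by $1/n$ in front of a negative term.

**Parallel Convex Optimization.** Our Algorithm 1 builds on an idea of Bubeck et al. [8] and Carmon et al. [9]: one batch of Gaussian samples can be reweighted to optimize a smoothed function over a whole ball. Their depth bounds grow polynomially with the dimension, and each sample changes every coordinate. We replace the Gaussian by a sparse perturbation whose distribution is learned during the run, and prove an approximate shift invariance for it (Lemma 3). We also borrow linear coupling [10], momentum damping [11], the use of entropy in ball acceleration [12], and Maurey's sampling argument [13].

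Diakonikolas and Guzmán [14] state a lower bound of $\tilde\Omega(\varepsilon^{-2/5})$ rounds in the smooth $\ell_1$ setting, and [15] reports a polynomial improvement. We use neither. Theorem 1 shows that no such exponent can exceed $3/7$ for the class studied here.

**Cube-Root Rates.** The exponent in Theorem 2 is known in other settings. Asi et al. [16] obtain it for minimizing a maximum of losses, which covers hard-margin classification. It also appears for functions on the $\ell_1$ ball that are smooth in the Euclidean norm [17, 18]. Theorem 2 adds box constraints and a comparison with GCD on each instance. Its proof combines Clarkson's reweighting [19] with a balancing argument in the style of width reduction [20].

## 3 Greedy Coordinate Descent with Stale Gradients

In this section we minimize a differentiable convex function $f$ over $\mathbb R^N$, starting from $x_0$.

**Notation:** The optimal value is $f^*$, and $\ell=\lceil\ln 2N\rceil$. For a probability vector $\pi$, write $\|b\|_\pi^2=\sum_i\pi_ib_i^2$. All constants in $O(\cdot)$ are absolute.

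**Assumption 1.**

1. *(**Bounded Delay**) At tick $k=1,2,\dots$ the method forms $x_k$ by changing at most one coordinate of $x_{k-1}$. When it does so, it knows $f(x_j)$ and $\nabla f(x_j)$ only for $j=0$ and $j\le k-T$. Here $T\ge1$.*
2. *(**Coordinate Smoothness**) $f(x+te_i)\le f(x)+t\nabla_if(x)+Lt^2/2$ for all $x,i,t$.*
3. *(**Bounded Level Set**) Every $x$ with $f(x)\le f(x_0)$ is within $\ell_1$ distance $R$ of a minimizer.*

Ticks spent waiting are counted. Conditions 2 and 3 are the usual hypotheses for serial GCD. They give error at most $2LR^2/k$ after $k$ greedy steps.

The algorithm runs in stages. A stage receives a bound $\Delta\ge f(x_0)-f^*$ and aims to halve it. Let $q$ be the least integer with $q^7\ell\ge304\,LR^2/\Delta$. If $q<200$, the stage runs plain GCD and waits after each step. Otherwise we translate and rescale so that $x_0=0$, $L=1$ and $R=q^7\ell$. In these units
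$$304R\le\Delta\le315R.\tag{1}$$
Fix the constants $A=200$, $B=5A^2$ and $h=1/(100B^2)$, and set
$$s=q^2,\quad \sigma=q^{3/2},\quad V=s\sigma^2=q^5,\quad \lambda=q^4,\quad \tau=\frac\lambda R,\quad \beta=4A^2q^7,\quad \eta=\frac1{4As\sqrt V},\quad M=\frac B\tau .$$

The stage uses three operations.

- **Rounding.** $[p]$ is obtained by rounding the coordinates of $p$, independently and without bias, to adjacent multiples of $h$.
- **Probing.** A *probe* is $\xi=\sigma\sum_{l=1}^s\epsilon_le_{i_l}$, with independent indices $i_l\sim\pi$ and independent uniform signs $\epsilon_l$.
- **Tilting.** Call $b\in\mathbb R^N$ *admissible* if $\|b\|_\infty\le1$ and $\|b\|_\pi^2\le1/s$. The weight $w(b,\xi)=\prod_l(1+\epsilon_lb_{i_l})$ is then a probability density. Under it the probe has mean $\delta(b)$, where $\delta(b)_i=s\sigma\pi_ib_i$.

---

**Algorithm 1** One stage of GCD with stale gradients

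Set $x=0$ and let $z$ be uniform on $\{\pm e_1,\dots,\pm e_N\}$. Repeat for $M$ rounds:

1. Let $\pi_i=z(e_i)+z(-e_i)$ and $v=R\sum_az(a)\,a$.
2. Let $y=[x+\tau(v-x)]$, $\zeta=y-x-\tau(v-x)$ and $\tilde x=x+\zeta$. Move to $y$ and wait for $g=\nabla f(y)$.
3. **Greedy round.** If $\|g\|_\infty>2\sqrt V$, pick $i\in\arg\max_i|g_i|$ and set
$$d=-\sqrt V\,\mathrm{sign}(g_i)e_i,\qquad\gamma=\frac{2A\lambda}{\sqrt V\|g\|_\infty},\qquad\bar g=\gamma g.$$
4. **Probing round.** Otherwise draw independent probes $\xi_1,\dots,\xi_s$, visit the points $y+\xi_j$ in turn, and wait once for their gradients. From $b_0=0$ compute
$$\hat g_j=w(b_{j-1},\xi_j)\nabla f(y+\xi_j),\qquad b_j=b_{j-1}-\eta\hat g_j .$$
Stop at the first $J$ for which $b_J$ is not admissible, or at $J=s$. Set
$$d=\frac1J\sum_{j\le J}\delta(b_{j-1}),\qquad\gamma=\frac Js,\qquad\bar g=\frac1s\sum_{j\le J}\hat g_j.$$
5. Move to $x\leftarrow[(1-\gamma)\tilde x+\gamma(y+d)]$. With $\theta=\lambda\bar g/\beta$, update $z(a)\propto z(a)e^{-\langle\theta,a\rangle}$.

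**Output:** $[\bar x]$, where $\bar x=\sum_t\gamma_t\tilde x_t\big/\sum_t\gamma_t$ and the sums run over the rounds.

---

The loop in step 4 imitates up to $s$ dependent gradient steps while paying for only one delay.

**Theorem 1** (Convergence). *Under Assumption 1, let $K=LR^2/\varepsilon\ge2$. Running Algorithm 1 in stages finds a point with $f(x)-f^*\le\varepsilon$ with probability at least $3/4$. The expected number of ticks is*
$$O\big(K+T\,K^{3/7}\ell^{4/7}\big).$$

For $T\le(K/\ell)^{4/7}$ this is the serial bound $O(K)$, with no logarithmic loss. The coupling constant $L_{res}$ of [1] does not appear.

**Corollary 1** (Linear rate). *Suppose that condition 3 is replaced by $f(x)-f^*\ge\frac{\mu_1}2\mathrm{dist}_1(x,\arg\min f)^2$ for all $x$, and let $K=L/\mu_1$. A known bound on the error can be reduced by a factor $2^p$, with probability at least $3/4$, in an expected $O\big((K+TK^{3/7}\ell^{4/7})\,p\log(p+1)\big)$ ticks.*

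The exponent has a simple origin. Ignoring logarithms, a probing round improves the effective smoothness by a factor $q$, so $\sqrt{K/q}$ rounds suffice. It uses $q^2$ probes of $q^2$ coordinates each. The total $q^4\sqrt{K/q}$ equals $K$ when $q=K^{1/7}$.

Theorem 1 is a complexity result, and its constants are far too large for practical use. Unlike the model of [1], it has no constraints, and each delayed gradient must be a consistent read of a known iterate.

## 4 Application to Multi-core Kernel SVM

### 4.1 Kernel SVM and coordinate gains

The dual kernel SVM problem is
$$\min_{0\le\alpha\le C}\ \tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha,\qquad Q\succeq0.\tag{2}$$
More generally, let $f$ be a convex quadratic on a product $\prod_i\Omega_i$ of closed intervals, scaled so that $L=1$. For $c\ge1$ define
$$G_i^c(x)=\max_{d:\,x_i+d\in\Omega_i}\Big(-\nabla_if(x)\,d-\frac c2d^2\Big),\qquad G_i=G_i^1.$$
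A *coordinate step* applies the maximizer for $c=1$. For Gaussian kernels this is the exact update used in [1].

### 4.2 Reweighted greedy coordinate descent

Given $K\ge\ln N\ge1$, let $r=\lceil(K/\ln N)^{1/3}\rceil$ and, in this section, $M=\lceil r\ln N\rceil$.

---

**Algorithm 2** Reweighted GCD

Let $z$ be uniform on $\{1,\dots,N\}$. Repeat for $M$ rounds:

1. Draw $J\in\{0,1,\dots\}$ geometric with mean $r^2$. Take coordinate steps at $J$ independent indices drawn from $z$. The gains below are evaluated at the resulting point.
2. Let $H$ contain the $\min(r,N)$ indices with the largest $G_i^r$, and let $\Gamma=\max\{\max_iG_i,\ \sum_{i\in H}G_i^r\}$. If the first term attains $\Gamma$, take that coordinate step. Otherwise apply the maximizers for $c=r$ on all of $H$.
3. Let $D=\max\{\Gamma,\ r^2\sum_iz_iG_i\}$ and $m_i=\min\{1,\ rG_i/D+\sqrt{G_i/D}\}$, with $m_i=0$ if $D=0$. Update $z_i\propto z_i(1+m_i)$.

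---

**Theorem 2** (Kernel SVM). *Let $y$ be the result of any $K$ coordinate steps from $x_0$, for example those of serial GCD. The output of Algorithm 2 satisfies*
$$f(x_0)-\mathbb Ef(x_{\rm out})\ \ge\ \frac{f(x_0)-f(y)}{4000}.$$
*With staleness $T$, it takes an expected $O(K+TK^{1/3}\ln^{2/3}N)$ ticks.*

In particular, if $K$ greedy steps always halve the error, repeating Algorithm 2 converges linearly.

### 4.3 Implementation issues

The indices in step 1 are drawn before any of their steps is taken, so workers can compute the corresponding kernel columns in any order. A run requests $O(K)$ columns in expectation, in $O(K^{1/3}\ln^{2/3}N)$ batches. Serial GCD requests its $K$ columns one at a time.

## 5 Lower Bounds

**Theorem 3** (Limits of speedup). *Let $m\ge3$ be odd, $k\ge1$, $W=\lceil k/T\rceil$ and $N\ge km^2+m$. For every method there are convex quadratics satisfying Assumption 1 with the following properties, where $\Delta=f(x_0)-f^*$ and $K=LR^2/\Delta$.*

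*(a) On one of them, $K=2m$ and $f(x_0)-f(x_k)\le(k/m)\Delta$. For a deterministic method, the bound improves to $(W/m)\Delta$.*

*(b) On another, $K\le15m^3$ and $f(x_0)-\mathbb Ef(x_k)\le(4W/m)\Delta$.*

*The same bounds hold for instances of (2), from a suitable feasible start, on which $O(m)$ and $O(m^3)$ serial greedy steps, respectively, halve the error.*

Removing any fixed fraction of the error thus takes $\Omega(K+TK^{1/3})$ ticks, and $\Omega(TK)$ ticks without randomness.

**Conclusions** The serial greedy rate survives staleness $(K/\log N)^{4/7}$ on every smooth convex function. For kernel SVM the threshold is $K^{2/3}$ up to a logarithmic factor. Whether $K^{2/3}$ can be reached for all smooth convex functions remains open.

# A Appendix

Lemmas 1–6 use the units of Algorithm 1, so $L=1$ and $q\ge A$. In particular $\gamma\in(0,1]$, since a greedy round has $\gamma\le A/q$. Also $\|d\|_1\le\sqrt V\le\lambda$, since $\|\delta(b)\|_1\le s\sigma\|b\|_\pi$.

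**Definition 1.** *Let $\xi$ be a probe drawn with $\pi$. Define*
$$E_p(d)=f(p+d)-f(p)-\langle\nabla f(p),d\rangle,\qquad F_\pi(x)=\mathbb Ef(x+\xi),$$
$$\psi(\theta)=\mathbb E_{a\sim z}\langle\theta,a\rangle+\ln\mathbb E_{a\sim z}e^{-\langle\theta,a\rangle}.$$

Hoeffding's lemma and the inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ give
$$\psi(\theta)\le\tfrac12\|\theta\|_\infty^2\ \text{ always},\qquad\psi(\theta)\le\|\theta\|_\pi^2\ \text{ if }\|\theta\|_\infty\le1.\tag{3}$$

**Lemma 1.** *The following hold for $f$, and likewise for $F_\pi$.*

*(i) $\frac12\|\nabla f(p+d)-\nabla f(p)\|_\infty^2\le E_p(d)\le\frac12\|d\|_1^2$.*

*(ii) If $U_l$ are independent with mean zero, then $\mathbb Ef(p+\sum_lU_l)\le f(p)+\frac12\sum_l\mathbb E\|U_l\|_1^2$.*

*(iii) Let $x\in h\mathbb Z^N$ and $\zeta=[p]-p$. Then $\mathbb E|[p]_i-x_i|=|p_i-x_i|$ and $\mathbb E|\zeta_i|\le2|p_i-x_i|$. For every $u$, $\mathbb Ef(u+\zeta)\le f(u)+\frac h2\|p-x\|_1$.*

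*Proof.* (i) The vector $d$ is a convex combination of the vectors $\pm\|d\|_1e_i$, on each of which the convex function $E_p$ is at most $\frac12\|d\|_1^2$. For the lower bound, a greedy coordinate step from $d$ decreases the nonnegative function $E_p$ by at least $\frac12\|\nabla E_p(d)\|_\infty^2$.

(ii) Add the $U_l$ one at a time and use (i).

(iii) Rounding never crosses the grid point $x_i$, which gives the first two claims. Also $\mathbb E\zeta_i^2\le h|p_i-x_i|$, so (ii) gives the third.

The function $F_\pi$ inherits convexity and coordinate smoothness, so the same proofs apply to it. $\square$

**Lemma 2.** *We have $f\le F_\pi\le f+V/2$ and $|F_\pi-F_{\pi'}|\le\frac V2\mathrm{TV}(\pi,\pi')$.*

*Proof.* The first claim follows from Jensen's inequality and Lemma 1(ii). For the second, replace the $s$ indices one at a time. Since $\frac12(f(p+\sigma e_i)+f(p-\sigma e_i))-f(p)\in[0,\sigma^2/2]$, each replacement changes the expectation by at most $\frac{\sigma^2}2\mathrm{TV}(\pi,\pi')$. $\square$

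**Lemma 3** (Tilting imitates shifting). *Let $b$ be admissible, $F=F_\pi$ and $\hat g=w(b,\xi)\nabla f(y+\xi)$. For every fixed $u$,*
$$F(y+\delta(b))-F(u)\le\langle\mathbb E\hat g,\ y+\delta(b)-u\rangle+4\lambda.\tag{4}$$
*If $\|\nabla f(y)\|_\infty\le2\sqrt V$, then $\mathbb E\|\hat g\|_\infty^2\le100V$.*

*Proof.* Under the density $w$, the probe becomes a sum $\xi^b$ of $s$ independent copies of a vector $U^b$, which equals $\pm\sigma e_i$ with probability $\pi_i(1\pm b_i)/2$. Let $\mu=\mathbb EU^b=\delta(b)/s$. Then $\|\mu\|_1\le\sigma/\sqrt s$.

Fix $p$. Since $E_p(\pm\sigma e_i)\in[0,\sigma^2/2]$,
$$|\mathbb EE_p(U^b)-\mathbb EE_p(U^0)|\le\tfrac14\sigma\|\mu\|_1.$$
By Lemma 1(i),
$$|E_p(U^0+\mu)-E_p(U^0)|\le\sigma\|\mu\|_1+\tfrac12\|\mu\|_1^2\le\tfrac32\sigma\|\mu\|_1.$$
The vectors $U^b$ and $U^0+\mu$ have the same mean, so $|\mathbb Ef(p+U^b)-\mathbb Ef(p+U^0+\mu)|\le2\sigma^2/\sqrt s$. Replacing the $s$ summands one at a time gives, for every $x$,
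$$|\mathbb Ef(x+\xi^b)-F(x+\delta(b))|\le2V/\sqrt s=2\lambda.\tag{5}$$
By convexity,
$$\mathbb Ef(y+\xi^b)-\mathbb Ef(u-\delta(b)+\xi^b)\le\langle\mathbb E\hat g,\ y+\delta(b)-u\rangle.$$
Applying (5) to both terms on the left proves (4).

For the second claim, $\mathbb Ew^2=(1+\|b\|_\pi^2)^s\le e$. Under the density $w^2/\mathbb Ew^2$ the summands are again independent, and the probe has mean $\mu'=2\delta(b)/(1+\|b\|_\pi^2)$. Hence $\|\mu'\|_1\le2\sqrt V$ and $\|\nabla f(y+\mu')\|_\infty\le4\sqrt V$.

Each centered summand has $\ell_1$ norm at most $2\sigma$. By Lemma 1(i) and (ii), the mean square of $\|\nabla f(y+\xi)-\nabla f(y+\mu')\|_\infty$ under this density is at most $4V$. Therefore $\mathbb E\|\hat g\|_\infty^2\le e(6\sqrt V)^2\le100V$. $\square$

Call a round *large* if it is a greedy round, or a probing round with $\|b_J\|_\pi^2>1/s$.

**Lemma 4.** *Condition on everything up to the end of step 2 of a round, and let $F=F_\pi$. For every fixed $u$,*
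$$\mathbb E\Big(\gamma\big(F(y+d)-F(u)\big)-\langle\bar g,y-u\rangle+2\beta\psi(\theta)\Big)+A\lambda\Pr(\text{large})\le5\lambda.\tag{6}$$
*Moreover, $\Pr(\gamma<1\text{ and the round is not large})\le2.5/A$.*

*Proof.* In a greedy round, Lemma 2 and coordinate smoothness give
$$F(y+d)\le f(y)-\sqrt V\|g\|_\infty+V\le F(u)+\langle g,y-u\rangle-\tfrac12\sqrt V\|g\|_\infty.$$
After multiplication by $\gamma$, the last term is $-A\lambda$. By (3), $2\beta\psi(\theta)\le4A^2\lambda^4/(\beta V)=\lambda$. This proves (6) in that case.

In a probing round, the event $\{j\le J\}$ and the vector $b_{j-1}$ are determined by $\xi_1,\dots,\xi_{j-1}$. On this event $b_{j-1}$ is admissible. Lemma 3 therefore gives
$$\mathbb E\sum_{j\le J}\|\hat g_j\|_\infty^2\le100sV.\tag{7}$$
Using convexity of $F$ and then (4) for each $j$,
$$\mathbb E\Big(\gamma\big(F(y+d)-F(u)\big)-\langle\bar g,y-u\rangle\Big)\le4\lambda+\frac1s\mathbb E\sum_{j\le J}\langle\hat g_j,\delta(b_{j-1})\rangle.$$
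Expanding $\|b_j\|_\pi^2$ and telescoping,
$$\frac1s\sum_{j\le J}\langle\hat g_j,\delta(b_{j-1})\rangle=-\frac\sigma{2\eta}\|b_J\|_\pi^2+\frac{\sigma\eta}2\sum_{j\le J}\|\hat g_j\|_\pi^2.$$
Here $\sigma/(2\eta)=2Aq^6$. By (7), the last term has expectation at most $12.5\lambda/A$.

Next, $\theta=-\kappa b_J$ with $\kappa=\lambda/(\beta\eta s)=1/(A\sqrt q)\le\frac12$. If $\|\theta\|_\infty>1$, then $\|b_{J-1}\|_\infty\le1$ forces $\|\theta\|_\infty\le2\kappa\eta\|\hat g_J\|_\infty$. So (3) gives, in all cases,
$$\psi(\theta)\le\kappa^2\|b_J\|_\pi^2+2\kappa^2\eta^2\|\hat g_J\|_\infty^2 .$$
Since $2\beta\kappa^2=8q^6$, inequality (7) yields $2\beta\,\mathbb E\psi(\theta)\le8q^6\,\mathbb E\|b_J\|_\pi^2+100\lambda/A^2$.

Adding these estimates, the expectation in (6) is at most $5\lambda-Aq^6\,\mathbb E\|b_J\|_\pi^2$. As $q^6/s=\lambda$, this proves (6).

Finally, a round with $\gamma<1$ that is not large has $\|b_J\|_\infty>1$. Since $\mathbb E\|b_J\|_\infty\le10\eta s\sqrt V=2.5/A$, Markov's inequality completes the proof. $\square$

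**Lemma 5** (Movement). *Let $x^+$ be the iterate at the end of a round. In every round, $\mathbb E\|y-x\|_1\le15B\lambda$, $\mathbb E\|\zeta\|_1\le30B\lambda$ and $\mathbb E\|x^+-x\|_1\le46B\lambda$.*

*Proof.* Condition on $x$ and $z$, and let $\rho=\tau\|v-x\|_1\le\lambda+\tau\|x\|_1$. The point rounded in step 5 is
$$p=x+\zeta+\gamma\tau(v-x)+\gamma d=(1-\gamma\tau)\tilde x+\gamma\tau(\zeta+v)+\gamma d.$$
By Lemma 1(iii), the three conditional expectations are at most $\rho$, $2\rho$ and $3\rho+\lambda$.

It remains to bound $\mathbb E\rho$. If $x_i\ne0$, then $|\zeta_i|\le h\le|x_i|$, so $\mathbb E|\tilde x_i|=|x_i|$. If $x_i=0$, then $\mathbb E|\tilde x_i|\le2\tau|v_i|$. Thus $\mathbb E\|\tilde x\|_1\le\|x\|_1+2\lambda$, and the second expression for $p$ gives
$$\mathbb E\|x^+\|_1=\mathbb E\|p\|_1\le(1+2\tau^2)\|x\|_1+5\lambda.$$
Since $2\tau^2M=2\tau B\le1$, every round has $\mathbb E\|x\|_1\le5e\lambda M$. Hence $\mathbb E\rho\le15B\lambda$. $\square$

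**Lemma 6.** *With probability at least $3/4$, the output of Algorithm 1 has error at most $\Delta/2$. The expected number of ticks is $O(q^7\ell+Tq^3\ell)$.*

*Proof.* Choose a minimizer $x^*$ with $\|x^*\|_1\le R$, and a distribution $z^*$ with $x^*=R\sum_az^*(a)a$. Define
$$\Phi=F_\pi(x)-f^*+\beta\,\mathrm{KL}(z^*\|z)\ \ge0.$$
By (1), its initial value is at most $315R+V/2+\beta\ell\le BR=\lambda M$.

Fix a round, write $F=F_\pi$, and mark the values after the round by $+$. Put
$$u=(1-\tau)\tilde x+\tau(x^*+\zeta).$$
This point is determined at the end of step 2, and $y-u=\tau(v-x^*)$. The update of $z$ gives
$$\beta\,\mathrm{KL}(z^*\|z^+)-\beta\,\mathrm{KL}(z^*\|z)=-\langle\bar g,y-u\rangle+\beta\psi(\theta).\tag{8}$$
It also gives $\mathrm{KL}(z\|z^+)=\psi(\theta)$. By Lemma 2 and Pinsker's inequality,
$$F_{\pi^+}(x^+)-F(x^+)\le\frac V2\sqrt{\frac{\psi(\theta)}2}\le\beta\psi(\theta)+\frac{V^2}{32\beta}\le\beta\psi(\theta)+\lambda.\tag{9}$$
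By convexity and Lemmas 1(iii) and 5,
$$\mathbb EF(x^+)\le\mathbb E\big((1-\gamma)F(\tilde x)+\gamma F(y+d)\big)+23hB\lambda.\tag{10}$$
Since $F\ge f\ge f^*$ and $\gamma\le1$, convexity also gives
$$(1-\gamma)F(\tilde x)+\gamma F(u)\le F(\tilde x)-\gamma\tau\big(f(\tilde x)-f^*\big)+\tau\big(F(x^*+\zeta)-f^*\big).\tag{11}$$
Again by Lemmas 1(iii) and 5,
$$\mathbb EF(\tilde x)\le\mathbb EF(x)+8hB\lambda,\qquad\mathbb EF(x^*+\zeta)-f^*\le V/2+8hB\lambda.$$
We have $\tau V/2\le\lambda$ and $39hB\le1$. Combining (8)–(11) with (6) therefore yields
$$\mathbb E\Phi^+-\mathbb E\Phi+\tau\,\mathbb E\big(\gamma(f(\tilde x)-f^*)\big)+A\lambda\Pr(\text{large})\le8\lambda.$$
Summing over the rounds,
$$\tau\,\mathbb E\sum_t\gamma_t\big(f(\tilde x_t)-f^*\big)+A\lambda\,\mathbb E\,\#\{\text{large rounds}\}\le9\lambda M=9BR.\tag{12}$$

By (12) and Lemma 4, the expected number of rounds with $\gamma<1$ is at most $11.5M/A\le M/16$. Hence the event $\mathcal E=\{\tau\sum_t\gamma_t\ge B/2\}$ has probability at least $7/8$. Jensen's inequality and (12) give $\mathbb E\big(\mathbf 1_{\mathcal E}(f(\bar x)-f^*)\big)\le18R$.

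The norm $\|\bar x\|_1$ is at most the sum of $\|x^+-x\|_1+\|\zeta\|_1$ over all rounds. So $\mathbb E\|\bar x\|_1\le76B^2R$, and the final rounding adds at most $R$ to the preceding expectation. By Markov's inequality, with probability at least $3/4$ the event $\mathcal E$ holds and the error is at most $152R\le\Delta/2$.

Moving between two grid points takes at most $1/h$ times their $\ell_1$ distance in ticks. Visiting all the probes takes at most $2s^2=2\lambda$ ticks, and a round waits at most twice. By Lemma 5, a round takes $O(\lambda+T)$ ticks in expectation. Moving to the output takes $O(R)$ more. Since $M=Bq^3\ell$, the bound follows. $\square$

**Proof of Theorem 1 and Corollary 1**

Return to the original units and let $K'=LR^2/\Delta$. If $q\ge200$, then $q^7\ell=O(K')$, so Lemma 6 bounds the cost of a stage by $O(K'+TK'^{3/7}\ell^{4/7})$. If $q<200$, then $K'=O(\ell)$. Plain GCD then reaches error $\Delta/2$ in $O(TK')$ ticks, which satisfies the same bound.

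By Lemma 1(i), the initial error is at most $LR^2/2$. Use $\Delta=2^{-j}LR^2$ in stage $j=1,\dots,j_0$, where $j_0=\lceil\log_2K\rceil$. Run stage $j$ independently $j_0-j+2$ times, and keep the best of the outputs and the starting point. All stages then start in the original level set. Retracing moves and comparing values changes the cost by a constant factor.

The failure probability is at most $\sum_{i\ge2}4^{-i}<1/4$. The stage costs grow geometrically, so the total, including repetitions, is $O(K+TK^{3/7}\ell^{4/7})$.

For the corollary, take $R=\sqrt{2\Delta/\mu_1}$ in each of $p$ stages, so that $K'=2L/\mu_1$. Repeat each stage $\lceil\log_44p\rceil$ times. $\square$

**Lemma 7.** *If $x_i+d\in\Omega_i$, then $-\nabla_if(x)\,d\le G_i^c+\sqrt{2cG_i^c}\,|d|$.*

*Proof.* For $t\in(0,1]$ the displacement $td$ is feasible, so $-\nabla_if(x)d\le G_i^c/t+ctd^2/2$. For $d\ne0$, take $t=\min\{1,\sqrt{2G_i^c/(cd^2)}\}$, or let $t\to0$ if $G_i^c=0$. $\square$

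**Proof of Theorem 2**

Let $x_t$ be the point reached in step 1 of round $t$. Write $\Delta=f(x_0)-f(y)$, $\Delta'=f(x_0)-f(x_{\rm out})$, $\bar\Delta=\mathbb E\Delta'$, $\mathcal D=\sum_tD_t$ and $S=Mr^2\ge K$.

*Decrease.* A coordinate step decreases $f$ by at least $G_i$. Step 2 decreases $f$ by at least $\Gamma$, by Lemma 1(i) and $\|d\|_1^2\le r\|d\|_2^2$. Since $\Pr(J>j)=r^2\Pr(J=j)$, the expected decrease in step 1 is at least $r^2\,\mathbb E\sum_iz_iG_i(x_t)$. Hence $\mathbb E\mathcal D\le\bar\Delta$.

*Weights.* The choice of $D$ gives $\sum_iz_im_i\le2/r$. Comparing one unnormalized weight with the total gives $\prod_t(1+m_{t,i})\le Ne^{2M/r}$. As $1+m\ge2^m$ on $[0,1]$,
$$\sum_tm_{t,i}\le5M/r\qquad\text{for every }i.\tag{13}$$

*Comparison with $y$.* Let $S'$ be the number of coordinate changes in steps 1 and 2, so $\mathbb ES'\le2S$. Let $U$ be the set of coordinates changed by the algorithm or on the way to $y$, and let $u_i=\max_t|y_i-x_{t,i}|$. A change by $d$ contributes at least $d^2/2$ to the guaranteed decrease. By Cauchy–Schwarz,
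$$|U|\le S+S',\qquad\|u\|_1\le\sqrt{2S\Delta}+\sqrt{2S'\Delta'}.\tag{14}$$
Bound $f(x_t)-f(y)$ by $\sum_{i\in U}-\nabla_if(x_t)(y_i-x_{t,i})$, and apply Lemma 7 to each term as follows.

- If $i\in H$, use $c=1$, with $G_i\le D$ and $\sqrt{G_i}\le m_i\sqrt D$.
- If $i\notin H$ and $m_i<1$, use $c=1$, with $G_i\le m_iD/r$ and $\sqrt{G_i}\le m_i\sqrt D$.
- If $i\notin H$ and $m_i=1$, use $c=r$, with $G_i^r\le D/r$.

The result is
$$f(x_t)-f(y)\le rD_t+\sum_{i\in U}m_{t,i}\big(D_t/r+\sqrt{2D_t}\,u_i\big).$$
At least $M/2$ rounds have $D_t\le2\mathcal D/M$. Average over those rounds, and use (13), $r\le M$ and $f(x_{\rm out})\le f(x_t)$:
$$\Delta-\Delta'\le2\mathcal D+20|U|\mathcal D/S+20\sqrt{\mathcal D/S}\,\|u\|_1.\tag{15}$$

If $\bar\Delta=0$, then (15) gives $\Delta=0$. Otherwise, some outcome has $S'/(2S)+\mathcal D/\bar\Delta+\Delta'/\bar\Delta\le3$. For this outcome, (14) and (15) give
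$$\Delta\le637\bar\Delta+49\sqrt{\bar\Delta\Delta}\le1838\bar\Delta+\Delta/2 .$$
Hence $\bar\Delta\ge\Delta/4000$.

*Ticks.* At the start of a round, move each sampled coordinate to another feasible value and back, and wait $T$ ticks. Coordinates with only one feasible value are skipped. The gradient differences reveal the sampled columns of the Hessian, from which the whole round can be computed. Writing the result takes at most $J+r$ ticks. The expected total is $O(M(r^2+T))$, as claimed. $\square$

**Proof of Theorem 3**

Divide the ticks into windows of length $T$, with $x_0$ in window $0$. Decisions in window $w$ depend only on answers at iterates from earlier windows. The bounds involving $W$ are trivial unless $W<m$, so we assume this when proving them.

(a) Partition the coordinates into nonempty blocks $B_1,\dots,B_m$, and let
$$f(x)=\frac12\sum_{c=1}^m\Big(\sum_{i\in B_c}x_i-1\Big)^2,\qquad x_0=0.$$
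Then $L=1$, $R=m$ and $\Delta=m/2$. Up to an additive constant, this is the objective of (2), with $Q_{ij}=1$ within blocks and $0$ elsewhere. With $C=1$, it is solved by $m$ greedy steps. Each block touched contributes at most $1/2$ to the decrease, which gives the first bound.

Against a deterministic method, place all coordinates first touched in the same window into one new block. The answers available in window $w$ depend only on blocks completed before it, so this construction is consistent. At the end, split the untouched coordinates to obtain $m$ blocks in total. At most $W$ blocks have been touched.

(b) We hide a variant of Nesterov's chain [21]. Choose distinct coordinates $v_1,\dots,v_m$ uniformly at random, and call the others decoys. With $u_j=x_{v_j}$, $\nu=1/(8m)$ and $x_0=0$, let
$$f(x)=\frac14\sum_{j<m}(u_j-u_{j+1})^2+\frac12u_m^2+\frac\nu2u_1^2-\nu u_1.$$
Here $L=3/2$. Minimizing first over $u_2,\dots,u_m$ gives
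$$\Delta=\frac{\nu^2(2m-1)}{2(1+\nu(2m-1))}\in[0.4\,\nu^2m,\ \nu^2m].$$
The same calculation shows that the decrease is at most $\nu^2W$ whenever $u_{W+1}=0$. On the level set, Cauchy–Schwarz along the chain gives $|u_j-u_j^*|^2\le4m\Delta\le1/16$. So we may take $R=m/4$, and then $K\le15m^3$.

If an iterate vanishes on $v_w,\dots,v_m$, its value and gradient are a function of the iterate and of $v_1,\dots,v_w$ alone. Consider an auxiliary run in which every iterate from window $w-1$ is answered by this function. Its decisions in window $w$ depend only on $v_1,\dots,v_w$ and the method's coins. Each of them hits $\{v_{w+1},\dots,v_m\}$ with probability at most $m/(N-m)$.

The true run agrees with the auxiliary run until the first such hit. So $u_{W+1}=0$ at tick $k$, except with probability $km/(N-m)\le1/m$. The expected decrease is at most $\nu^2W+\Delta/m\le4W\Delta/m$, and some fixed choice of the $v_j$ satisfies the same bound.

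To obtain an instance of (2), take $C=2$ and start from $\alpha=\mathbf 1$. Let $Q$ be the identity on the decoys. On the chain, give it the diagonal $(\frac12+\nu,1,\dots,1,\frac32)$ and the entries $Q_{v_jv_{j+1}}=Q_{v_{j+1}v_j}=(-1)^{j+1}/2$. Since $m$ is odd, $Q\mathbf 1-\mathbf 1=\nu e_{v_1}$.

After changing the signs of some chain variables, the objective as a function of $\alpha-\mathbf 1$ equals $f$ plus a constant and the terms $\frac12(\alpha_i-1)^2$ for the decoys. The hiding argument is unchanged. Serial GCD never moves a decoy, and its iterates satisfy $|u_j|\le1/2$, so the box is inactive. It therefore halves the error in $O(m^3)$ steps. $\square$
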